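# Optimal Variance-Reduced Underdamped Langevin Method at Every Smoothness Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pathwise approximation of the underdamped Langevin diffusion (ULD) in $\mathbb R^d$ when the potential is a Gaussian prior plus $N$ convex losses. Each loss is $G/N$-Lipschitz and $L/N$-smooth, and $L=\infty$ is allowed. For a friction that does not depend on $L$, we show that the number of component gradients needed for error $\varepsilon$ is, up to logarithmic factors,

$$\min\Big\{\frac{G^2}{\varepsilon^2},\ N+\Big(\frac{NS}{\varepsilon}\Big)^{2/3}\Big\},\qquad S^2=\min\{L^2d,\ LG\sqrt d,\ G^2d\}.$$

The complexity stops growing at $L=G\sqrt d$. In particular, the factor $d^{1/3}N^{2/3}\varepsilon^{-2/3}$ known for smooth sums is attainable, and optimal, without smoothness. The upper bound rests on a stability theorem for ULD that is uniform in time and smoothness and depends on the dimension only through logarithms. The lower bound holds for all randomized algorithms, even with function values and the whole Brownian path.

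## 1 Introduction

Bayesian posteriors are built from sums over data, and many samplers for them work by simulating ULD. The cost of such a sampler is the number of single-datum gradients it needs to follow the diffusion.

For smooth, well-conditioned sums this cost is known. Hu, Huang and Huang [1] combined a randomized midpoint step [2] with variance reduction. Their method, VR-ALUM, uses $O(N+d^{1/3}N^{2/3}\varepsilon^{-2/3})$ gradients, and they proved a matching lower bound by extending [3].

Smoothness is used twice in that result. It keeps stored gradients informative, and it makes nearby trajectories contract once the friction is of order $\sqrt L$. The resulting bound grows polynomially with the condition number. It says nothing about hinge loss, quantile regression or $\ell_1$ penalties, whose gradients jump. This leads to the question:

> *How much smoothness does variance reduction need in high-dimensional Langevin simulation?*

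We answer it for Lipschitz convex losses. In units where the friction is one, define

$$n_*(\varepsilon)=\min\Big\{\frac{G^2}{\varepsilon^2},\ N+\Big(\frac{NS}{\varepsilon}\Big)^{2/3}\Big\},\qquad S^2=\min\{L^2d,\ LG\sqrt d,\ G^2d\}.\tag{1}$$

**Table 1.** Gradient complexity at fixed time horizon and prior strength, omitting logarithms. The last three rows assume Lipschitz losses and condition (3) below. After taking the minimum with $G^2/\varepsilon^2$, each of them is tight.

| Method | Smoothness | Complexity |
|---|---|---|
| Randomized midpoint [2] | $L=O(1)$ | $Nd^{1/3}\varepsilon^{-2/3}$ |
| VR-ALUM [1] | $L=O(1)$ | $N+d^{1/3}(N/\varepsilon)^{2/3}$ |
| This paper | $L\le G/\sqrt d$ | $N+L^{2/3}d^{1/3}(N/\varepsilon)^{2/3}$ |
| This paper | $G/\sqrt d\le L\le G\sqrt d$ | $N+(LG)^{1/3}d^{1/6}(N/\varepsilon)^{2/3}$ |
| This paper | $G\sqrt d\le L\le\infty$ | $N+G^{2/3}d^{1/3}(N/\varepsilon)^{2/3}$ |

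Our contributions are the following.

1. We prove that ULD is stable in mean square under errors in the force, uniformly in time and in $L$. The required friction depends on $d$ only logarithmically.
2. We give a variance-reduced method that measures which stored gradients are about to become stale. It attains (1).
3. We prove a lower bound that matches (1) jointly in $d,N,\varepsilon,G$ and $L$. The hard potentials are built from Poisson point processes.

## 2 Related work

Contraction of ULD for smooth strongly convex potentials was established in [4, 5]. Variance-reduced discretizations appear in [1, 6]. Replacing the dimension by a Hessian trace is an idea of [7]. All these works assume a bounded Hessian.

For kinetic equations with irregular forces, strong well-posedness is known for Hölder exponents above $2/3$ in position [8], and recently for exponent $1/2$ [9]. Hao, Lê and Ling [10] obtain strong rates in fixed dimension under assumptions that exclude jumps in position. Results for piecewise Lipschitz drifts [11] need noise transverse to the discontinuity, and ULD has none. The anchored method of [12] treats non-smooth targets by changing the dynamics.

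Producing one sample is a different task from following a trajectory. For Lipschitz convex sums it takes $\widetilde O(G^2/m)$ value queries, where $m$ is the prior strength [13]. See [14] for high-accuracy sampling from smooth sums.

Several of our tools have precedents. The control variate is that of SVRG [15], refreshed at random times as in [16]. Poisson thinning with subsampling is used in [17]. Novak [18] showed that adaptive randomized quadrature has order $3/2$ for monotone integrands, which suggested that convexity might replace smoothness. Our stability proof uses velocity averaging, as in [19], and conditioning at dyadic time lags, as in stochastic sewing [20].

## 3 Preliminary

**Assumption 1** (Sum-decomposable). $f(x)=\frac m2|x|^2+F(x)$, where $m>0$ and $F=\sum_{i=1}^Nf_i$.

**Assumption 2** (Lipschitz convex losses). Each $f_i$ is convex and $G/N$-Lipschitz.

**Assumption 3** (Optional smoothness). Each $\nabla f_i$ is $L/N$-Lipschitz, where $L\in(0,\infty]$. For $L=\infty$ this is no restriction, and $\nabla f_i$ denotes a fixed Borel choice of subgradient.

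We write $\nabla F=\sum_i\nabla f_i$. The ULD with friction $\gamma$ is

$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t,\qquad X_0=0,\quad V_0\sim\mathcal N(0,I).\tag{2}$$

We take $\gamma=1$, $m\le1$ and $\varepsilon\le1/2$. The letters $c$ and $C$ denote small and large absolute constants. For a large absolute constant $C_0$, put

$$\eta=\Big(\frac{m\varepsilon}{dN}\Big)^{C_0},\qquad\Lambda=\log\frac1\eta .$$

A tilde hides powers of $\Lambda$. Our high-dimensional upper bounds assume

$$m\le c,\qquad G\le c\Lambda^{-3/2}.\tag{3}$$

**Remark 1.** Condition (3) is a choice of friction and does not restrict the target. The process $\gamma X_{t/\gamma}$ is a ULD with friction one and parameters $(m/\gamma^2,G/\gamma,L/\gamma^2)$. Thus (3) says $\gamma\gtrsim\sqrt m+G\Lambda^{3/2}$. It replaces the choice $\gamma=2\sqrt L$ of [1].

## 4 Probed underdamped Langevin method (PULM)

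Let $B$ be a Brownian motion in a filtration $(\mathcal F_t)$ that also carries the algorithm's randomness. Call $Y$ a *driven process* if $Y_0=0$, $\dot Y_0=V_0$ and

$$d\dot Y_t=-(\dot Y_t+mY_t+g_t)\,dt+\sqrt2\,dB_t$$

for a progressively measurable force with $|g_t|\le3G$. Let $\psi''+\psi'+m\psi=0$ with $\psi(0)=0$ and $\psi'(0)=1$, and put $\chi=\psi+\psi'$. Then

$$Y_t=\chi(t-s)Y_s+\psi(t-s)\dot Y_s+\int_s^t\psi(t-r)\big(\sqrt2\,dB_r-g_r\,dr\big).\tag{4}$$

Our force is piecewise constant, so (4) and its derivative advance the state exactly using weighted Brownian integrals. Let $\mathrm{clip}_\ell$ denote projection onto the ball of radius $\ell$.

---

**Algorithm 1: PULM**

**Input:** $h>0$. Set $\rho=h\Lambda$, $\alpha=\min\{1,\rho\sqrt d\}$, $\lambda=N/(h\alpha)$ and $\zeta=0$.

**Refresh**, at time $0$ and at the rings of a Poisson clock of rate $1/h$.

1. Set $(\bar x,\bar v)=(Y_t,\dot Y_t)$ and draw $\lceil10\Lambda\rceil$ standard Gaussian vectors $\xi_j$.
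2. For every $i$, with $U_i(u)=\langle\nabla f_i(\bar x+u)-\nabla f_i(\bar x),u\rangle$, compute
$$\ell_i=\frac2\rho\Big(U_i(4\rho\bar v)+2\max_jU_i(\rho\xi_j)\Big)+\frac{G\rho}N\big(8m|\bar x|+\sqrt d\big),\qquad p_i=\min\Big\{1,\frac{N\ell_i}{2G}\Big\}.$$

**Sample**, at the rings of an independent Poisson clock of rate $\lambda$.

1. Draw $i$ uniformly.
2. With probability $p_i$, set $\zeta=\frac N{p_i}\mathrm{clip}_{\ell_i}\big(\nabla f_i(Y_t)-\nabla f_i(\bar x)\big)$. Otherwise set $\zeta=0$ and make no query.

**Between rings**, use the force $g=\nabla F(\bar x)+\zeta$.

---

Since $|\zeta|\le2G$, the output is a driven process. We also use a *plain variant* with no refreshes and a free rate $\lambda$. It starts with $g=0$ and sets $g=N\nabla f_i(Y_t)$, for a uniform $i$, at each sampling time.

**Compared to VR-ALUM.** VR-ALUM samples components uniformly, because smoothness bounds the change in every gradient. Here the change may be concentrated in the few components whose kinks the path is about to cross. The probes $U_i$ find those components, and convexity turns logarithmically many probes into a bound $\ell_i$ along the coming piece of path.

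## 5 Theoretical analysis

Proofs are in Appendix A.

### 5.1 Stability of ULD

**Theorem 1.** *Under Assumptions 1 and 2, equation (2) has a pathwise unique strong solution.*

The *defect* of a driven process is $R_t=\int_0^t(g_s-\nabla F(Y_s))\,ds$. For a process $a$, extended by zero to negative times, define

$$\|a\|_T^2=\int_0^Te^{-m(T-t)}\,\mathbb E|a_t|^2\,dt,\qquad[a]_T=\sup_{0<u\le1}u^{-1/2}\|a-a_{\cdot-u}\|_T .$$

**Theorem 2.** *Under Assumptions 1 and 2 and condition (3), every driven process satisfies*

$$\sup_{t\ge0}\mathbb E|X_t-Y_t|^2\le\frac Cm\sup_{T\ge0}[R]_T^2+\frac{C\sqrt\eta}{m^2}.$$

The smooth theory relies on co-coercivity, $|\nabla F(x)-\nabla F(y)|^2\le L\langle\nabla F(x)-\nabla F(y),x-y\rangle$. We show that after averaging along the path, an inequality of this form holds with $G\Lambda$ in place of $L$.

### 5.2 Convergence analysis of PULM

**Theorem 3.** *Under Assumptions 1 to 3 and condition (3), PULM or its plain variant achieves $\sup_{t\ge0}\mathbb E|X_t-Y_t|^2\le\varepsilon^2$. Its expected number of component gradient evaluations on $[0,T]$ is $\widetilde O\big((1+T)\,n_*(m\varepsilon)\big)$.*

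Condition (3) can be dropped if constants may depend on the dimension.

**Theorem 4.** *Fix $d$, $G$, $T$ and $m\le1$. Under Assumptions 1 and 2, the same methods achieve $\mathbb E\sup_{t\le T}|X_t-Y_t|\le\varepsilon$ with $\widetilde O(\min\{\varepsilon^{-2},N+(N/\varepsilon)^{2/3}\})$ expected evaluations.*

## 6 Information-based complexity

### 6.1 Setup

An instance is a tuple $(f_1,\dots,f_N)$ satisfying Assumptions 1 to 3. An algorithm receives $V_0$ and the entire Brownian path for free. It may randomize and choose queries $(i,x)$ adaptively, and each query returns $f_i(x)$ and $\nabla f_i(x)$. It outputs an estimate $\widehat X$ of $X_1$. Its cost is its worst-case expected number of queries.

### 6.2 Lower bounds

**Theorem 5.** *Let $d\ge3$, $G\le1$, $L\in(0,\infty]$ and $\varepsilon\le cG$. Every algorithm with $\mathbb E|\widehat X-X_1|\le\varepsilon$ on all instances has cost $\widetilde\Omega(n_*(\varepsilon))$.*

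The proof is in Appendix B. Together with Theorem 3, it gives the following.

**Corollary 1.** *Let $m$ be constant, $d\ge3$ and $\varepsilon\le cG$, and assume (3). For every $L\in(0,\infty]$, the complexity of approximating $X_1$ to mean error $\varepsilon$, or to root-mean-square error $\varepsilon$, is $\widetilde\Theta(n_*(\varepsilon))$.*

## 7 Optimality

**Dependence on smoothness.** Up to logarithms, a smoothness bound above $G\sqrt d$ is of no use to any algorithm. In that range, the two terms of (1) cross at $N\sqrt d$ queries. Plain stochastic gradients are therefore optimal for the first $\sqrt d$ passes over the data, and variance reduction is polynomially better afterwards.

**Other parameters.** We do not claim optimality in $m$ or $T$, or for the sampling problem.

**Assumptions.** The sharp dependence on $d$ is proved only under (3). Without (3), Theorems 4 and 5 match in $N$ and $\varepsilon$ for $L=\infty$ and fixed $d\ge3$. The proof also needs the non-Lipschitz part of the potential to be quadratic, so our class does not contain that of [1].

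## 8 Conclusion

For Lipschitz convex finite sums, we have determined the cost of simulating ULD at every smoothness level. The rate of VR-ALUM survives the complete loss of smoothness, including its dependence on the dimension and on the number of components. Whether (3) can be removed in high dimension remains open.

## A Proof of stability and discretization error

### A.1 Preliminary

Write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$ and $\mathrm{av}(a)=\sup_{t\ge0}\int_t^{t+1}a(s)\,ds$. We usually drop the subscript $T$ from norms. A backward time shift by $u$ multiplies $\|\cdot\|$ by at most $e^{u/2}$, and $[\int a]\le C\|a\|$.

A process $\mathfrak e$ is *negligible* if $\mathrm{av}(\mathbb E|\mathfrak e|^2)\le C\sqrt\eta$. In that case $\|\mathfrak e\|^2\le C\sqrt\eta/m$. When $G>1$, constants may depend on $G$.

The following facts about the linear equation hold uniformly in $0<m\le1$.

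- We have $|\psi'|\le1$, $|\chi|\le1$, $0\le1-\chi(u)\le mu^2/2$ and $\int_0^\infty(|\psi'|+m|\psi|)\le C$. Also $\psi(u)\ge cu$ for $u\le3$.
- Let $\Gamma$ solve (4) with $g=0$. Given $\mathcal F_s$, its coordinates are independent Gaussian processes. For $u\le3$, each coordinate of $(\Gamma_{s+u},\dot\Gamma_{s+u})$ has covariance at least $c\,\mathrm{diag}(u^3,u)$.
- Started from $(0,V_0)$, it satisfies $\mathbb E|\dot\Gamma_t|^2\le d$ and $\mathbb E|\Gamma_t|^2\le d/m$. For $t\le1$, each coordinate of $\Gamma_t$ has variance at least $ct^2$.

Consequently every driven process $Z$ satisfies

$$|\dot Z_t-\dot\Gamma_t|+m|Z_t-\Gamma_t|\le CG,\qquad\mathbb E\big(|\dot Z_t|^2+m^2|Z_t|^2\big)\le Cd.\tag{5}$$

For a convex $G'$-Lipschitz function $\phi$, put $\phi_\sigma=\phi*\mathcal N(0,\sigma^2I)$. The formula $\nabla^2\phi_\sigma(x)=\sigma^{-1}\mathbb E[\nabla\phi(x+\sigma\xi)\xi^\top]$ gives

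$$0\preceq\nabla^2\phi_\sigma\preceq(G'/\sigma)I,\qquad\Delta\phi_\sigma\le G'\sqrt d/\sigma.\tag{6}$$

**Lemma 1.** *Let $Z$ be driven, let $\Gamma$ start from its state at time $s$, and suppose $G^2\tau\Lambda\le c$. Let $0\le\Phi\le b$ be a functional of the path on $[s,s+\tau]$, where $\Phi$ and $b$ may depend on $\mathcal F_s$. Then $\mathbb E_s\Phi(Z)\le2\mathbb E_s\Phi(\Gamma)+b\eta^4$. The same holds with $Z$ and $\Gamma$ exchanged.*

*Proof.* Remove the force on this window by Girsanov's theorem. Under either measure, the log-density is a martingale with quadratic variation at most $9G^2\tau/2$, plus or minus half that variation. By the exponential martingale inequality, the density lies in $[1/2,2]$ except with probability $\eta^4$ under either measure. ∎

Girsanov's theorem also shows that $(Z_t,\dot Z_t)$ has a density for $t>0$. We record two consequences of Lemma 1.

First, use windows of length $\min\{t,\tau_0\}$, where $\tau_0=\min\{1,c/(G^2\Lambda)\}$. For $\eta\le\rho\le1$, (6) gives $\mathbb E\Delta\phi_\rho(Z_t)\le CG'\sqrt d/\max\{\rho,\min(t,\tau_0^{3/2})\}$. Hence

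$$\mathrm{av}\big(\mathbb E\Delta\phi_\rho(Z)\big)=\widetilde O(G'\sqrt d).\tag{7}$$

Second, let $Z'\sim\mathcal N(z,\sigma^2I)$. Bounding the Hessian by its trace along a segment gives $\mathbb E|\nabla F(Z'+u)-\nabla F(Z')|\le|u|G\sqrt d/\sigma$. This holds for smooth $F$, and then in general by approximation. If $G\le c\Lambda^{-3/2}$, it follows that

$$\mathbb E|(\nabla F-\nabla F_\eta)(Z_t)|^2\le CG^2\min\{1,\eta d/\min(t,1)\}.$$

So $(\nabla F-\nabla F_\eta)(Z)$ is negligible.

### A.2 Co-coercivity along the path

In this subsection $G\le c\Lambda^{-3/2}$, and $X,Y$ are driven processes. Put

$$y=X-Y,\qquad w=\dot y,\qquad H_t=\int_0^1\nabla^2F_\eta\big(\theta X_t+(1-\theta)Y_t\big)\,d\theta,\qquad K_t=\int_0^tH_ry_r\,dr.$$

Then $\nabla F(X)-\nabla F(Y)=Hy+\mathfrak e$, with $\mathfrak e$ negligible. All arguments here also apply when $F$ is random, $\mathcal F_0$-measurable and independent of $(V_0,B)$.

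**Lemma 2.** *Let $s\ge0$ and $\tau\le1$, and let $I\subset[s+\tau,s+3\tau]$ be an interval. Let $(a_t)_{t\in I}$ be $\mathcal F_s$-measurable. Then*

$$\mathbb E\langle a_t,H_ta_t\rangle\le CG\tau^{-3/2}\,\mathbb E|a_t|^2,\tag{8}$$

$$\mathbb E\Big|\int_IH_ta_t\,dt\Big|^2\le\frac{CG\Lambda}{\sqrt\tau}\int_I\mathbb E\big[\langle a_t,H_ta_t\rangle+G\eta^2|a_t|^2\big]dt\le\frac{CG^2\Lambda}{\tau^2}\int_I\mathbb E|a_t|^2dt.\tag{9}$$

*Proof.* Each $\theta X+(1-\theta)Y$ is driven, so by Jensen's inequality it suffices to treat a single $\theta$. Condition on $\mathcal F_s$, and first replace the process by $\Gamma$. Then (8) follows from (6).

For $t<t'$ in $I$ and $u=t'-t\le2\tau$, each coordinate satisfies

$$\mathrm{Var}(p\Gamma_t+q\Gamma_{t'})\ge c\big[\tau^3(p+q\chi(u))^2+\tau q^2\psi(u)^2\big]\ge c\tau u^2(p^2+q^2).$$

Thus $(\Gamma_t,\Gamma_{t'})$ has the law of $(A+\sigma\xi,A'+\sigma\xi')$. Here $\sigma=c\sqrt\tau u$, and $\xi,\xi'$ are standard Gaussians independent of each other and of $(A,A')$.

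Let $\bar H=\nabla^2F_{\sqrt{\sigma^2+\eta^2}}$ and $q_t=\mathbb E_s\langle a_t,\nabla^2F_\eta(\Gamma_t)a_t\rangle$. By (6), $\bar H^2\preceq G\bar H/\max\{\sigma,\eta\}$. Therefore

$$\mathbb E_s\big\langle\nabla^2F_\eta(\Gamma_t)a_t,\nabla^2F_\eta(\Gamma_{t'})a_{t'}\big\rangle=\mathbb E_s\big\langle\bar H(A)a_t,\bar H(A')a_{t'}\big\rangle\le\frac{G\,(q_t+q_{t'})}{2\max\{c\sqrt\tau u,\eta\}}.$$

The integral of this over $I^2$ is at most $CG\Lambda\tau^{-1/2}\int_Iq_t\,dt$.

Finally, apply Lemma 1 in one direction to the left sides of (8) and (9), and in the other direction to $q_t$. Since $\nabla^2F_\eta\preceq(G/\eta)I$, the remainders are covered by the stated bounds. The second inequality in (9) follows from (8). ∎

The direction $y_t$ is not known at an earlier time. The next lemma removes that requirement.

**Lemma 3.** *With $W=[w]$ and $Q=\|H^{1/2}y\|^2$,*

$$[K]\le C\sqrt{G\Lambda Q}+CG\Lambda^{3/2}(W+\eta\|y\|),\qquad\sqrt Q\le C\sqrt G\,(\|y\|+W).$$

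*Proof.* By (5), $\dot w$ is bounded, so $W<\infty$. Define the linear prediction

$$P_t^\tau(r)=y_{t-2\tau}+(r-t+2\tau)\,w_{t-2\tau}.$$

It is $\mathcal F_{t-2\tau}$-measurable, and it vanishes if $t\le2\tau$. Hence Lemma 2 is only needed at nonnegative conditioning times. All norms below are taken in the variable $t$. Integrating increments of $w$ gives

$$\|y_{t-b}-P_t^\tau(t-b)\|\le C\tau^{3/2}W\qquad(0\le b\le\tau\le1).\tag{10}$$

*Step 1: prediction error in the Hessian norm.* By (8) and (10),

$$\|H_t^{1/2}(P_t^{\tau/2}(t)-P_t^\tau(t))\|\le C\sqrt G\,\tau^{3/4}W.$$

The same bound holds for $H_{t-b}^{1/2}\big(P_{t-b}^{\tau/2}(t-b)-P_t^\tau(t-b)\big)$, because this difference of predictions is known at time $t-b-\tau$. Since $H$ is bounded, we may sum over dyadic scales to obtain

$$\|H_{t-b}^{1/2}(y_{t-b}-P_t^\tau(t-b))\|\le C\sqrt G\,W.\tag{11}$$

Applying (8) to $P_t^1(t)$ now proves the bound on $Q$.

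*Step 2: scales below $u$.* Let $\mathcal E(u)=\|\int_{t-u}^tH_r(y_r-P_t^u(r))\,dr\|$. Split the interval in half. Replace $P_t^u$ by $P_{t-u/2}^{u/2}$ on the first half and by $P_t^{u/2}$ on the second. By (9) and (10), each replacement costs at most $CG\sqrt\Lambda\,u^{-1}u^{1/2}u^{3/2}W$. Thus

$$\frac{\mathcal E(u)}u\le(1+Cu)\frac{\mathcal E(u/2)}{u/2}+CG\sqrt\Lambda\,W.$$

Also $\mathcal E(u)/u\le C(G/\eta)u^{3/2}W$, which is at most $CGW$ once $u\le\eta$. After $O(\Lambda)$ halvings we get $\mathcal E(u)\le CG\Lambda^{3/2}uW$.

*Step 3: scales above $u$.* Telescope $P_t^u$ through $\tau=u,2u,4u,\dots$ up to the scale $\tau_*\in(1/2,1]$. By (9) and (10),

$$\Big\|\int_{t-u}^tH_r(P_t^\tau-P_t^{2\tau})(r)\,dr\Big\|\le CG\sqrt{\Lambda u\tau}\,W.$$

These terms sum to at most $CG\sqrt{\Lambda u}\,W$. For the remaining term, the first inequality of (9), together with (10) and (11), gives

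$$\Big\|\int_{t-u}^tH_rP_t^{\tau_*}(r)\,dr\Big\|\le C\sqrt{G\Lambda u}\,\big(\sqrt Q+\sqrt G\,W+\sqrt G\,\eta\|y\|\big).$$

Add Steps 2 and 3 and divide by $\sqrt u$. ∎

### A.3 Proof of Theorem 2

Put $\widetilde R=R-\int\mathfrak e$. Then $[\widetilde R]^2\le2[R]^2+C\sqrt\eta/m$, and

$$\dot w=-w-my-Hy+\dot{\widetilde R}.\tag{12}$$

For a process $A$ that vanishes at nonpositive times, define

$$A_t^\flat=\int_0^te^{-(t-s)}dA_s=\int_0^\infty e^{-u}(A_t-A_{t-u})\,du.$$

Since $\|A-A_{\cdot-u}\|\le\lceil u\rceil e^{u/2}[A]$, we have $\|A^\flat\|\le C[A]$. Since $A^\flat=A-\int A^\flat$, we also have $[A^\flat]\le C[A]$.

By (12), $w=(\widetilde R-K-m\int y)^\flat$. Apply Lemma 3, use $\eta\le m$, and absorb the term $CG\Lambda^{3/2}W$ by (3). This gives

$$\|w\|+W\le C\big([\widetilde R]+m\|y\|+\sqrt{G\Lambda Q}\big).\tag{13}$$

Let $\Phi_t=\mathbb E[\frac12|y_t|^2+\langle y_t,w_t-\widetilde R_t^\flat\rangle]$. From (12),

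$$\dot\Phi=\mathbb E\big[\langle w,w-\widetilde R^\flat\rangle+\langle y,\widetilde R^\flat\rangle-m|y|^2-\langle y,Hy\rangle\big].$$

Write $\Phi_T=\int_0^Te^{-m(T-t)}(\dot\Phi+m\Phi)\,dt$. Young's inequality gives

$$\Phi_T\le C\|w\|^2+\frac Cm[\widetilde R]^2-\frac m4\|y\|^2-Q\le\frac Cm[\widetilde R]^2 .$$

The last step uses (13), $m\le c$ and $G\Lambda\le c$. On the other hand, the definition of $\Phi$ gives

$$\frac d{dt}\mathbb E|y_t|^2+\frac12\mathbb E|y_t|^2\le2\Phi_t+2\mathbb E|\widetilde R_t^\flat|^2.$$

Integrating, and using $m\le1/2$, we get $\mathbb E|y_T|^2\le4\sup_t\Phi_t+2\|\widetilde R^\flat\|_T^2$. This proves the theorem. ∎

### A.4 Defect of PULM

Let $\delta_i(t)=\nabla f_i(Y_t)-\nabla f_i(\bar x)$ and $D_i(u)=f_i(\bar x+u)-f_i(\bar x)-\langle\nabla f_i(\bar x),u\rangle$. The function $D_i$ is convex and $0\le D_i\le U_i$. In this subsection we assume $h\ge\eta$ and $\rho\le c/(\Lambda+G)$. Condition (3) is not needed for Lemmas 4 to 6.

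**Lemma 4.** *At each fixed time $t$, with probability at least $1-CN\eta$, all $i$ satisfy $D_i(Y_t-\bar x)\le\rho\ell_i/8$ and $|\delta_i(t)|\le\ell_i$.*

*Proof.* Condition on the refresh clock. Except with probability $\eta$, the time $s$ since the last refresh is at most $\rho$.

Let $\widehat U=\max_jU_i(\rho\xi_j)$ and $A=\{\xi:D_i(\rho\xi)\le\widehat U\}$. Except with probability $0.9^{10\Lambda}\le\eta$, some probe reaches the $0.9$-quantile of $D_i(\rho\xi)$. Then the closed convex set $A$ has Gaussian measure at least $0.9$. It contains the unit ball, because a half-space at distance at most one from the origin has measure below $0.85$. Hence $(1+a)A$ contains the $a$-neighbourhood of $A$. By Gaussian concentration, $(1+\sqrt{2\Lambda})A$ has measure at least $1-\eta$.

By (4),

$$Y_t-\bar x=\psi(s)\bar v-(1-\chi(s))\bar x+\sigma\xi+u_g.$$

Here $\sigma\le\rho^{3/2}$, $|u_g|\le3G\rho^2/2$, and $\xi$ is a standard Gaussian independent of $A$. Since $\rho\le c/\Lambda$, we have $4\sigma\xi\in\rho A$ except with probability $\eta$.

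For $|z|\le1$, the vector $Y_t-\bar x+\rho z/8$ is the average of the four vectors

$$4\psi(s)\bar v,\qquad-4(1-\chi(s))\bar x,\qquad4\sigma\xi,\qquad4u_g+\rho z/2.$$

The last one has norm at most $\rho$. So the values of $D_i$ at these vectors are at most $U_i(4\rho\bar v)$, $4Gm\rho^2|\bar x|/N$, $\widehat U$ and $\widehat U$. By convexity, $D_i(Y_t-\bar x+\rho z/8)\le\rho\ell_i/8$.

Taking $z=0$ gives the first claim. The left side is at least $\rho\langle\delta_i,z\rangle/8$, which gives the second. A union bound over $i$ finishes the proof. ∎

**Lemma 5.** $\mathrm{av}(\mathbb E\ell_i)=\widetilde O(G\rho\sqrt d/N)$.

*Proof.* Let $\hat\ell_i(t)$ be the value that a refresh at time $t$ would produce. Then $\frac d{dt}\mathbb E\ell_i=(\mathbb E\hat\ell_i-\mathbb E\ell_i)/h$, and $\mathbb E\ell_i(0)=\widetilde O(G\sqrt d/N)$. So it suffices to bound $\mathrm{av}(\mathbb E\hat\ell_i)$. The term containing $m|\bar x|$ is controlled by (5).

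For the Gaussian probes, bound the maximum by the sum. Then use $\mathbb E_\xi U_i(\rho\xi)=\rho^2\Delta(f_i)_\rho(Y_t)$ and (7).

For the velocity probe, let $\phi$ be a mollification of $f_i$ and put $Y^+=Y+4\rho\dot Y$. By Itô's formula, $\phi(Y^+)-\phi(Y)$ has drift

$$\langle\nabla\phi(Y^+)-\nabla\phi(Y),\dot Y\rangle-4\rho\langle\nabla\phi(Y^+),\dot Y+mY+g\rangle+16\rho^2\Delta\phi(Y^+).$$

The last term is nonnegative. By (5), both the middle term and $\phi(Y^+)-\phi(Y)$ have expected absolute value at most $CG\rho\sqrt d/N$. The expected integral of the first term over a unit interval therefore obeys the same bound.

Both $Y_t$ and $Y_t^+$ have densities, so we may remove the mollification by dominated convergence. The first term then becomes $U_i(4\rho\dot Y_t)/(4\rho)$, with base point $Y_t$. ∎

**Lemma 6.** *On $[0,T]$, PULM makes $\widetilde O((1+T)N/h)$ expected queries, and*

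$$\sup_T[R]_T^2\le\widetilde O\Big(\frac{S^2h^3}{mN}\Big)+\frac{C\sqrt\eta}m.$$

*The plain variant makes $\lambda T$ expected queries and has $\sup_T[R]_T^2\le CG^2/(m\lambda)$.*

*Proof.* Let $\bar p=N^{-1}\sum_ip_i$. Lemma 5 gives $\mathrm{av}(\mathbb E\bar p)=\widetilde O(\alpha)$. Sampling therefore costs $\widetilde O(\lambda\alpha)=\widetilde O(N/h)$ per unit time, and so does refreshing.

A value of $\zeta$ drawn at time $t$ has conditional mean $\mu_t=\sum_i\mathrm{clip}_{\ell_i}\delta_i$. Its second moment is

$$a(t)=\mathbb E\sum_i\frac N{p_i}\,|\mathrm{clip}_{\ell_i}\delta_i|^2.$$

By Lemma 4, $\dot R$ differs from $\zeta-\mu$ by a negligible process. Jensen's inequality gives $\mathbb E|\mu|^2\le a$. The equation $\frac d{dt}\mathbb E|\zeta|^2=\lambda(a-\mathbb E|\zeta|^2)$ gives $\mathrm{av}(\mathbb E|\zeta|^2)\le\mathrm{av}(a)$. Moreover,

$$\int_0^t(\zeta-\mu)\,ds=\frac{M_t-\zeta_t}\lambda,$$

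where $M$ is a martingale with $\mathbb E|M_t-M_s|^2\le2\lambda\int_s^t(a+\mathbb E|\zeta|^2)$. Use this identity for increments of length $u\ge1/\lambda$, and Cauchy–Schwarz for $u<1/\lambda$. We obtain

$$[R]^2\le\frac{C\,\mathrm{av}(a)}{m\lambda}+\frac{C\sqrt\eta}m.$$

It remains to bound $\mathrm{av}(a)/\lambda$ in three ways.

- We always have $a\le4G^2\mathbb E\bar p$. This gives $\widetilde O(G^2\alpha^2h/N)\le\widetilde O(G^2dh^3/N)$.
- Since $p_i\ge\alpha/2$, we have $a/\lambda\le2h\sum_i\mathbb E|\delta_i|^2$. Smoothness and convexity give $|\delta_i|^2\le(2L/N)D_i(Y_t-\bar x)$. Lemmas 4 and 5 then give $\widetilde O(LG\sqrt d\,h^3/N)+C\eta$.
- By (5) and the independence of $\Gamma$ from the clocks, $\mathbb E|Y_t-\bar x|^2\le Ch^2d$. Using $|\delta_i|\le(L/N)|Y_t-\bar x|$ gives $CL^2dh^3/N$.

The minimum of the three is the claimed bound. For the plain variant, the same argument applies with $\zeta=g$, $\mu=\nabla F(Y)$ and $a\le G^2$. ∎

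*Proof of Theorem 3.* Combine Theorem 2 and Lemma 6. For PULM take $h=\Lambda^{-C}\min\{1,(Nm^2\varepsilon^2/S^2)^{1/3}\}$. For the plain variant take $\lambda=CG^2/(m\varepsilon)^2$. Use whichever is cheaper. ∎

### A.5 Arbitrary friction

In this subsection constants may depend on $d,G,m$ and $T$.

**Lemma 7.** *For a driven process $Z$ and $0\le s<t\le T$, we have $\mathbb E_s\Delta F_\sigma(Z_t)\le C(t-s)^{-3/2}$, uniformly in $\sigma>0$.*

*Proof.* We may assume $t-s\le1$. By (4), the process $A_r=\chi(t-r)Z_r+\psi(t-r)\dot Z_r$ satisfies $dA_r=\psi(t-r)(\sqrt2\,dB_r-g_r\,dr)$.

Put $\kappa=(t-r)^{5/2}$ and $v(r)=2\int_0^{t-r}(\psi(u)^2+u^{5/2})\,du\ge c(t-r)^3$. Let $\varphi_v$ be the density of $\mathcal N(0,vI)$. With $z=A_r-x$, the drift of $\varphi_{v(r)}(z)$ is at most

$$\varphi_v(z)\Big[\frac{\kappa d}v-\frac{\kappa|z|^2}{v^2}+\frac{3G\psi|z|}v\Big]\le\varphi_v(z)\Big[\frac{\kappa d}v+\frac{9G^2\psi^2}{4\kappa}\Big]\le\frac C{\sqrt{t-r}}\,\varphi_v(z).$$

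The factor $(t-r)^{-1/2}$ is integrable, so $\mathbb E_s\varphi_{v(r)}(A_r-x)\le C\varphi_{v(s)}(A_s-x)$. Integrate against $\Delta F_\sigma(x)\,dx\ge0$, bound the right side by (6), and let $r\uparrow t$. ∎

*Proof of Theorems 1 and 4.* Let $X$ be any solution of (2), let $Y$ be driven, and put $\Theta=\nabla F(X)-\nabla F(Y)$. Then

$$y_t=\int_0^t\psi(t-r)\,(dR_r-\Theta_r\,dr).$$

By convexity, $|\nabla F_\sigma(X_t)-\nabla F_\sigma(Y_t)|\le|y_t|\int_0^1\Delta F_\sigma(\theta X_t+(1-\theta)Y_t)\,d\theta$. Insert the formula for $y_t$ and split the $dR$ integral at the lags $\tau_j=2^{-j}T$. Apply Lemma 7 to each piece and let $\sigma\to0$. This gives

$$\mathbb E|\Theta_t|\le C\int_0^t\frac{\mathbb E|\Theta_r|}{\sqrt{t-r}}\,dr+C\sum_{j\ge1}\tau_j^{-3/2}\,\mathbb E\Big|\int_{t-2\tau_j}^{t-\tau_j}\psi(t-r)\,dR_r\Big|.$$

The integral over $t\in[0,T]$ of the $j$-th summand is at most $C[R]$, by integration by parts. It is also at most $C\sqrt{\tau_j}$, because $|\dot R|\le4G$.

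Integrate the inequality against $e^{-At}$, with $A$ large enough to absorb the convolution term. Since $\sup_{t\le T}|y_t|\le C\int_0^T(|\Theta|+|R|)$, we obtain

$$\mathbb E\sup_{t\le T}|y_t|\le C\sum_{j\ge1}\min\{[R],\sqrt{\tau_j}\}+C[R]\le C[R]\log(2+1/[R]).$$

Taking $R=0$ gives pathwise uniqueness. Girsanov's theorem gives weak existence, so the Yamada–Watanabe theorem proves Theorem 1.

For Theorem 4 we may assume that $\varepsilon$ is small. Apply Lemma 6 with $h=\Lambda^{-C}\min\{1,(N\varepsilon^2)^{1/3}\}$ or $\lambda=\Lambda^C\varepsilon^{-2}$. ∎

## B Proof of information-based complexity lower bound

Let $n$ be the cost of an algorithm with mean error at most $\varepsilon$ on all instances. We evaluate it on random instances.

### B.1 Linear components

Let $N'=\min\{N,\lfloor cG^2/\varepsilon^2\rfloor\}$. Form $N'$ groups of $\lfloor N/N'\rfloor$ components, and set the remaining components to zero. In each group put $f_i(x)=\pm Gx_1/N$, with one independent uniform sign per group.

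Suppose $n\le N'/4$. Then with probability at least $1/2$, half of the groups are never queried. The endpoint $X_1$ is affine in the signs, so the mean error is at least a constant times $G/\sqrt{N'}$. This exceeds $\varepsilon$. Hence

$$n\ge c\min\{N,G^2/\varepsilon^2\}.\tag{14}$$

### B.2 Poisson perturbations

Set $G_0=cG\Lambda^{-3/2}$ and $\varrho=C\sqrt\Lambda$. Define

$$b=\min\Big\{\frac L3,\frac{G_0}{\varrho\sqrt d}\Big\},\qquad k_*=\lfloor\min\{d,L/b\}\rfloor\ge3.$$

Checking the cases in these minima shows that $b^2dk_*=\widetilde\Omega(S^2)$.

**Proposition 1.** *There are absolute constants $h_0,C_1>0$ with the following property. If $3\le k\le k_*$, $h\le h_0/\sqrt k$ and $b^2dkh^3/N\ge C_1\varepsilon^2$, then $n\ge cN/h$.*

*Proof.*

**Parameterized model.** Put $r=kh\le\sqrt k$ and $r_+=r(1+1/k)$. Let $\Pi$ be a Poisson process on $\mathbb R^k$ whose constant intensity $\nu$ gives mass $\theta$ to a ball of radius $r$. Here $\theta$ is a small constant, and the constants $c,C$ below do not depend on it until the last step. A ball of radius $r_+$ has mass at most $3\theta$. Define

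$$q(x)=\max_{|z|\le\varrho\sqrt k}\Big(\langle z,x\rangle-\frac{|z|^2}2\Big),\qquad u_0(x)=\max\Big\{q(x),\ \max_{z\in\Pi,\,|z|\le\varrho\sqrt k}\Big(\langle z,x\rangle-\frac{|z|^2}2+\frac{r^2}2\Big)\Big\}.$$

Let $u(x)=\min_{x'}\{u_0(x')+\frac k2|x-x'|^2\}$ be the Moreau envelope of $u_0$. It is convex, $k$-smooth and $\varrho\sqrt k$-Lipschitz. Let $\bar u$ be the same envelope of $q$.

Choose $J=\lfloor d/k\rfloor$ disjoint blocks $x^{(j)}$ of $k$ coordinates. With independent copies $u_{ij}$ of $u$, put

$$f_i(x)=\frac bN\sum_{j=1}^Ju_{ij}(x^{(j)}).$$

This is an admissible instance, with $G_0$ in place of $G$.

**What a query reveals.** By strong concavity in $z$, a point $z\in\Pi$ can attain the maximum in $u_0(x')$ only if $|z-\nabla q(x')|\le r$. So every subgradient of $u_0$ is within $r$ of $\nabla q$. By monotonicity of $\nabla q$, the minimizers defining $u(x)$ and $\bar u(x)$ are within $r/k$ of each other.

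Consequently $|\nabla u(x)-\nabla\bar u(x)|\le r$. Moreover, $u(x)$ and $\nabla u(x)$ depend only on the points of $\Pi$ within $r_+$ of $\nabla\bar u(x)$. We give the algorithm all these points. Each query then reveals intensity at most $3\theta J$.

For $|x|\le(\varrho-4)\sqrt k$, the truncation at radius $\varrho\sqrt k$ has no effect. There

$$\nabla u(x)=p+\beta(p),\qquad p=\nabla\bar u(x)=\frac{kx}{k+1},$$

where $\beta$ is the field obtained without truncation. It is stationary and isotropic, hence centred, and $|\beta|\le r$.

If there is no Poisson point within $r_+$ of $p$, then $\beta(p)=0$. If there is exactly one such point $z$, then $\beta(p)=\phi(z-p)$. Here $\phi$ is a radial vector field that is supported in the ball of radius $r_+$, bounded by $r$, and $(k+2)$-Lipschitz. When $|z-p|<rk/(k+1)$, the minimizer is $x-z/k$, so $\phi(z-p)=z-p$. The tangential derivatives of $\phi$ are therefore at most $2$, and $\|\nabla\phi\|_F^2\le Ck^2$.

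**Occupation times.** Let $Y$ be the ULD in which every $u_{ij}$ is replaced by $\bar u$. It is known to the algorithm. By Gaussian concentration, except with probability $\eta$, all its blocks stay in the untruncated region on $[0,1]$. On this event $Y$ equals the centred Gaussian process $\Gamma'$ that solves the corresponding linear equation.

Put $p_t^j=k\,\Gamma_t'^{(j)}/(k+1)$. Up to a negligible process, block $j$ of the derivative of the defect of $Y$ is

$$\dot R_t^{(j)}=-\frac bN\sum_i\beta_{ij}(p_t^j).$$

We now drop the index $j$. Each coordinate of $p_t-p_{t'}$ has variance between $c|t-t'|^2$ and $C|t-t'|^2$. Indeed, the variance of the average velocity is positive and continuous in the endpoints and the curvature, which range over a compact set.

The intersection of two balls of radius $r_+$ at distance $s$ lies in a ball of radius $(r_+^2-s^2/4)_+^{1/2}$. Its mass is thus at most $3\theta\exp(-ks^2/(8r_+^2))$. For the centres $p_t$ and $p_{t'}$, the expected mass is at most

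$$3\theta\Big(1+\frac{c|t-t'|^2}{kh^2}\Big)^{-k/2}\le C\theta\Big(1+\frac{|t-t'|}h\Big)^{-3}.$$

Let $\tau_z(I)$ be the time in $I$ that $p$ spends within $r_+$ of $z$, and put $\tau_z=\tau_z([0,1])$. Expand powers of $\tau_z$ as time integrals, and apply the last bound to the two extreme times. If $h_0$ is small in terms of $\theta$, we get

$$\mathbb E\!\int\!\tau_z(I)^2d\nu\le C\theta h|I|,\qquad\mathbb E\!\int\!\tau_z^3\,d\nu\le C\theta h^2,\qquad\mathbb E\!\int\!\tau_z^4\,d\nu\le C\theta h^3\log\frac1h\le C\theta^2h^2.\tag{15}$$

Since $\int\tau_z\,d\nu\le3\theta$, Cauchy–Schwarz also gives $\mathbb E(\int\tau_z^2\,d\nu)^2\le C\theta^2h^2$.

**Linearization.** Put $\sigma^2=\theta b^2Jr^2h/N\ge\theta C_1\varepsilon^2/2$. We use the Poisson Poincaré inequality [21, Theorem 18.7]:

$$\mathrm{Var}\,\Phi(\Pi)\le\int\mathbb E|\Phi(\Pi\cup\{z\})-\Phi(\Pi)|^2\,\nu(dz).$$

Adding $z$ changes $\int_I\beta(p_t)\,dt$ by at most $2r\tau_z(I)$. The fields $\beta_{ij}$ are independent and centred. So (15) gives $[\widetilde R]_1\le C\sigma+C\eta^{1/4}$, with $\widetilde R$ as in Appendix A.3.

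By (12), $y_t=\int_0^t\psi'(t-s)(\widetilde R-K)_s\,ds$. On the horizon $T=1$, this and (12) give $\|y\|+W\le C[\widetilde R-K]$. Lemma 3 gives $[K]\le CG_0\Lambda^{3/2}(\|y\|+W)$. Hence $[K]\le CG_0\Lambda^{3/2}[\widetilde R]$.

Next, replace $\beta(p)$ by $\sum_{z\in\Pi}\phi(z-p)$. The difference is centred. Adding a point $z$ changes it by at most $3r$. It changes only if $|z-p|\le r_+$ and another point already lies within $r_+$ of $p$, which has probability at most $3\theta$. By the Poincaré inequality and (15), the replacement changes $\int_0^1\psi(1-t)\,dR_t$ by at most $C\sqrt\theta\,\sigma$ in $\mathbb L_2$.

Define

$$\kappa_z^j=\int_0^1\psi(1-t)\,\phi(z-p_t^j)\,dt,\qquad\Xi^{(j)}=\frac bN\sum_i\sum_{z\in\Pi_{ij}}\kappa_z^j.$$

We have shown that

$$\big(\mathbb E|X_1-Y_1+\Xi|^2\big)^{1/2}\le C\big(\sqrt\theta+G_0\Lambda^{3/2}\big)\sigma+C\eta^{1/4}.\tag{16}$$

**Size of the signal.** Let $\mathcal C(s)=\int\langle\phi(z),\phi(z+s)\rangle\,\nu(dz)$. This function is positive definite, so its average under any centred Gaussian is nonnegative. The explicit form of $\phi$ on the inner ball gives $\mathcal C(0)\ge c\theta r^2$. By isotropy,

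$$\mathcal C(0)-\mathcal C(s)\le\frac{|s|^2}{2k}\int\|\nabla\phi\|_F^2\,d\nu\le C\theta k|s|^2.$$

Hence $\mathbb E\,\mathcal C(p_t-p_{t'})\ge c\theta r^2$ for $|t-t'|\le ch$. It follows that $\mathbb E\int|\kappa_z|^2\,d\nu\ge c\theta r^2h$.

Also $|\kappa_z|\le r\tau_z$ and $\int\kappa_z\,d\nu=0$. A centred Poisson sum has fourth moment at most $3(\int|\kappa|^2)^2+\int|\kappa|^4$. By (15) and the line following it, $\mathbb E|\Xi|^4\le C\sigma^4$.

**Unrevealed points.** Let $\mathcal A$ be the revealed region in the $NJ$ copies of $\mathbb R^k$. Its expected intensity is at most $3\theta Jn$. By Hölder's inequality and (15),

$$\mathbb E\int_{\mathcal A}|\kappa|^2\,d\nu\le(3\theta Jn)^{1/3}\big(CNJ\theta r^3h^2\big)^{2/3}=CNJ\theta r^2h\,(nh/N)^{1/3}.$$

Suppose $n\le cN/h$. Then at least half of the expected integral of $|\kappa|^2$ lies outside $\mathcal A$.

Condition on $(V_0,B)$, the algorithm's randomness and everything revealed. By induction over the queries, the points outside $\mathcal A$ still form a Poisson process of intensity $\nu$. Resample them to obtain $\Xi'$. Then

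$$\mathbb E|\Xi-\Xi'|^2=\frac{2b^2}{N^2}\,\mathbb E\int_{\mathcal A^c}|\kappa|^2\,d\nu\ge c\sigma^2,\qquad\mathbb E|\Xi-\Xi'|^4\le C\sigma^4.$$

Hölder's inequality gives $\mathbb E|\Xi-\Xi'|\ge c\sigma$. Resampling does not change the algorithm's output, so every estimate of $\Xi$ has mean error at least $c\sigma/2$.

Finally, choose $\theta$ and the constant in $G_0$ small, and then $C_1$ large. By (16), the mean error for $X_1$ exceeds $\varepsilon$. This is a contradiction. ∎

### B.3 Proof of Theorem 5

Let $P$ be a sufficiently large power of $\Lambda$. If $n_*\le P^2N$, then (14) gives $n\ge cn_*/P^2$.

Otherwise $n_*\le2(NS/\varepsilon)^{2/3}$. Take

$$h=\frac{PN}{n_*}<\frac1P,\qquad k=\min\{k_*,\lfloor h_0^2/h^2\rfloor\}\ge3.$$

If $k=k_*$, then

$$\frac{b^2dkh^3}N\ge\Lambda^{-C}\,\frac{S^2P^3N^2}{n_*^3}\ge C_1\varepsilon^2.$$

If $k<k_*$, then $k_*>3$, so $b=G_0/(\varrho\sqrt d)$. Also $kh^2\ge h_0^2/2$. Since $n_*\le G^2/\varepsilon^2$,

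$$\frac{b^2dkh^3}N\ge\Lambda^{-C}\,\frac{G^2P}{n_*}\ge C_1\varepsilon^2.$$

In both cases Proposition 1 gives $n\ge cN/h=cn_*/P$. ∎
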